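# THE RISK-BUDGET CHARACTERIZATION FROM A SINGLE IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deployed predictor is budget-compliant if its running error count stays within a fixed distance of its target on every data sequence. Anonymous (2027) characterize compliance in two ways: the predictor serves the full and the empty set near the ends of an interval, and two exponentials of its budget balance are e-processes under every distribution. We give a simpler proof. Deleting the covered steps at the end of a history cannot lower its balance, and this yields an exact formula for the worst-case balance of any policy. Sufficiency of the boundary rule, its necessity, and the impossibility of compliance without the extreme outputs are all read from that formula and its mirror image. The proof needs no invariance induction or division into zones, and all three conditions hold with the same constant. The same deletion proves the deterministic half of the accompanying two-ledger theorem, with smaller constants.

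## 1 INTRODUCTION

A forecasting service that promises to miss a fraction $\alpha$ of outcomes can be audited through one number, its misses so far minus $\alpha$ times its predictions so far. This is the *budget balance*. An operator who wants the balance to stay bounded, whatever the data do, needs to know which policies achieve that.

The main theorem of Anonymous (2027, Theorem A), which we call the source, answers the question. The compliant policies are those that cover everything when the balance is high and nothing when it is low. A companion result, the two-ledger theorem, shows that a threshold recursion remains compliant under interventions and that sequential tests limit false interventions.

The existing proof of the characterization uses three separate arguments about policies. An adversary who replays a history shows that the boundary actions are necessary. A second adversary, who plays forever, shows that both extreme outputs must be available. An induction over three zones of the balance shows that the boundary actions suffice. A known fact about point masses then supplies the e-process formulation.

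**This paper.** We compute the worst-case balance directly, without first choosing an interval to preserve. The computation rests on one observation: *the balance peaks at the start or just after a miss*. There are two contributions. (i) *The characterization* (Section 3.1): one identity replaces the three arguments about policies, and proves the theorem for every library with a common constant in all conditions. (ii) *The two ledgers* (Section 3.2): the same observation replaces the source's analysis of threshold excursions, and lowers the additive term $2(\gamma+u_{\max})+5U$ in its risk bound to $\gamma+U$. No lemma of the source is used.

### 1.1 Related work

Four strands bear on the proof.

*Forcing the extreme outputs.* The statements we reprove are due to Anonymous (2027). The shortest earlier treatment of sufficiency that we know is that of Gui et al. (2026, Section 2.2). Their truncation rule (18), with $\beta=1$ and $\kappa=C$, is the boundary rule below. A three-case, one-step argument shows that it keeps the balance in $[-C,C]$ for $C\ge 1/2$, where the source obtains $C+1$. Sufficiency with no loss in the constant is therefore already known in that range. Liu (2026) uses full and empty sets in controllers that meet a one-sided quota, and Angelopoulos et al. (2023, Proposition 2) bound a saturating integrator by induction.

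*Bounded recursions.* The closest ancestor of our argument is Lemma 4.1 of Gibbs & Candès (2021), which bounds the iterates of adaptive conformal inference (ACI) by examining a step that moves outward. That is an inequality for one algorithm. Our point is that, taken over all histories, the idea gives an equality for every policy, which contains the converse statements too. In Section 3.2 we subtract accumulated drift as Angelopoulos et al. (2023) subtract their scorecaster. Feldman et al. (2023) treat general bounded losses, and delay terms like ours appear in Wang & Hyndman (2024) and Tu & Giesecke (2026).

*Set invariance.* Testing invariance through one-step successors is classical in control (Bertsekas, 1972; Blanchini, 1999). The earlier proofs of sufficiency follow this pattern.

*Anytime-valid testing.* We define e-processes as Ruf et al. (2023) do. The point-mass argument (Lemma B.1 of the source) and the stopping argument of Ville (1939) are known, and we write both out for completeness.

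## 2 THE BUDGET PROCESS

The characterization uses only the protocol. The axioms are needed for the two-ledger theorem.

### 2.1 Protocol

Fix $\alpha\in(0,1)$. A *history* is a finite, possibly empty, sequence $h=(s_1,\dots,s_t)$ of scores in $[0,1]$. Scores are arbitrary, so every history is reachable. As in the source's proof, an output is identified with the set of scores it covers. Thus $O_{\rm full}=[0,1]$ and $O_{\rm empty}=\emptyset$. A deterministic *policy* $\pi$ assigns to each history the next output $\pi(h)$, drawn from a library.

Step $t$ is a *miss*, with $\tilde\ell_t=1$, if $s_t\notin\pi(s_1,\dots,s_{t-1})$. Otherwise it is a *hit*, with $\tilde\ell_t=0$. The balance is

$$b(h)=b_t=\sum_{r\le t}(\tilde\ell_r-\alpha).$$

It starts at $0$, gains $1-\alpha$ at a miss, and loses $\alpha$ at a hit. The policy satisfies $P(C)$ if $|b(h)|\le C$ for every $h$.

A nonnegative process $(E_t)_{t\ge0}$ adapted to the scores is a *universal-null e-process* if $\mathbb E_Q[E_\tau]\le1$ for every law $Q$ on score sequences and every stopping time $\tau$, with $E_\infty=\limsup_t E_t$. Statements about e-processes presuppose that $b_t$ is measurable.

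### 2.2 Axioms

In the two-ledger theorem, $\tilde\ell_t$ may be any risk proxy in $[0,1]$, and $b_t$ is the same sum. Interventions may depend on the past in any way. We restate the parts of the source's axioms that we need.

**Axiom A1 (Budget recursion).** A threshold evolves by $q_{t+1}=q_t+\gamma(\tilde\ell_t-\alpha)+u_t$, where $\gamma>0$ and the sums $V_t=\sum_{r\le t}u_r$ satisfy $|V_t|\le U$. If feedback is delayed, proxies enter in order, with at most $d$ outstanding. Writing $m(t)$ for the number that have entered after $t$ updates, we have

$$q_{t+1}=q_1+\gamma b_{m(t)}+V_t,\qquad \max\{0,t-d\}\le m(t)\le t\qquad(t\ge0).\tag{1}$$

The undelayed recursion is the case $d=0$. The source also assumes $|u_t|\le u_{\max}$, which we do not use.

**Axiom A2 (Single booking).** The proxy $\tilde\ell_t$ is that of the output delivered at step $t$. It enters A1 once and is never revised.

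**Assumption F (Boundary feasibility).** There are finite $\underline q\le q_1\le\bar q$ such that $\tilde\ell_t\le\alpha$ if $q_t>\bar q$, and $\tilde\ell_t\ge\alpha$ if $q_t<\underline q$.

Including $q_1$ in the interval is a normalization that the source's proof also makes. Enlarging the interval preserves both implications.

**Axiom A3 (Gating).** Index the pairs (gate, restart segment) by $k$ in a countable set, with levels $\alpha_k>0$ and $\sum_k\alpha_k\le\alpha_{\rm S}$. On a filtration $(\mathcal F_t)$, let $N^k_t\in\mathcal F_{t-1}$ be the event that step $t$ is outside segment $k$ or that the gate's null holds at $t$. The wealth $E^k_t$ is nonnegative and adapted, with $E^k_0\le1$ and

$$\mathbb E[E^k_t\mid\mathcal F_{t-1}]\le E^k_{t-1}\quad\text{on }N^k_t.$$

The gate may fire in segment $k$ only after this wealth has reached $1/\alpha_k$.

This spells out what it means to be a supermartingale under a null that can hold at some steps and fail at others. The source's nulls are $\mathbb E[D_t\mid\mathcal F_{t-1}]\le0$ for statistics with $|D_t|\le B_D$. Its wealths are mixtures of products of $1+\lambda_tD_t$ over the segment, with predictable $\lambda_t\in[0,1/(2B_D)]$, and these satisfy the display. We index wealth by outcome time, so delay only postpones the moment a crossing is seen.

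## 3 THE CHARACTERIZATION, AND THE IDENTITY THAT PROVES IT

We first compute the worst-case balance of an arbitrary policy, and then bound it for the recursion A1.

### 3.1 The worst-case balance: a characterization

**Theorem A (Invariant characterization, with a common constant).** *Let $\pi$ be a deterministic policy over any library, and let $0\le C<\infty$.*

(I) Budget invariant. *The following are equivalent.*

- (i) *$\pi$ satisfies $P(C)$.*
- (ii) *For every history $h$, $\pi(h)=O_{\rm full}$ if $b(h)>C-(1-\alpha)$, and $\pi(h)=O_{\rm empty}$ if $b(h)<-C+\alpha$.*
- (iii) *For every $\eta>0$, the processes $\exp(\eta(b_t-C))$ and $\exp(-\eta(b_t+C))$ are universal-null e-processes.*

(II) Boundary necessity. *Under $P(C)$, the output after $h$* (a) *covers every score if $b(h)>C-(1-\alpha)$, and* (b) *covers none if $b(h)<-C+\alpha$.* (c) *If either extreme output is missing from the library, $P(C)$ fails for every policy and every finite $C$.*

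In words, compliance at radius $C$ is the boundary rule at radius $C$. The source's statement follows by prefixing each condition in (I) with "for some finite $C$". Negative constants add nothing, since all three conditions then fail at the empty history.

*Proof.* With $\sup\emptyset=-\infty$, we claim that

$$\sup_h b(h)=\max\Big\{0,\ (1-\alpha)+\sup_{h:\ \pi(h)\ne O_{\rm full}}b(h)\Big\}.\tag{2}$$

A history $h$ can be extended by a miss exactly when $\pi(h)\neq O_{\rm full}$. So the second entry of the maximum is the supremum of $b$ over histories that end in a miss. Deleting the trailing hits of any history does not lower $b$, and leaves either such a history or the empty one, whose balance is $0$. This proves (2). Exchanging hits and misses gives

$$\sup_h\,(-b(h))=\max\Big\{0,\ \alpha+\sup_{h:\ \pi(h)\ne O_{\rm empty}}(-b(h))\Big\}.\tag{3}$$

Condition (i) says that the left sides of (2) and (3) are at most $C$. Condition (ii) says that the right sides are. Hence (i)⇔(ii), which includes (II)(a) and (b).

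If the library lacks $O_{\rm full}$, the two suprema in (2) are the same $M\in[0,\infty]$. Then $M\ge M+1-\alpha$, so $M=\infty$. If it lacks $O_{\rm empty}$, use (3) in the same way. This is (II)(c).

Finally, (i) says that both processes in (iii) are everywhere at most $1$, which makes them e-processes. Conversely, taking $Q$ to be a point mass and $\tau$ constant shows that every value of a universal-null e-process is at most $1$. Hence (i)⇔(iii). ∎

*What has been removed.* The table compares this proof with the shortest one we can assemble from earlier work.

| Claim | Earlier argument | Here |
|---|---|---|
| (ii)⇒(i) | Preserve an interval step by step in three zones, with $C\ge1/2$ (source; Gui et al., 2026) | "$\le$" in the identity |
| (i)⇒(ii); (II)(a), (b) | Replay a history and derive a contradiction (source) | "$\ge$" in the identity |
| (II)(c) | Construct an infinite adversarial sequence (source) | The identity with equal suprema |
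| (i)⇔(iii) | Point masses | Unchanged |

An argument that preserves a two-sided interval must check that a step forced at one end does not cross the other. Both earlier treatments also take $C\ge1/2$ to keep the forcing zones disjoint. Neither issue arises here, because (2) involves no radius and no lower boundary. The identities also give the least radius at which a given policy complies, namely the larger of their right sides.

### 3.2 The two-ledger theorem

For a graded proxy, any step with $\tilde\ell_t>\alpha$ plays the part of a miss.

**Theorem B (Two ledgers).** *Fix any history-dependent intervention policy.*

(a) Risk ledger. *Under A1 and A2, on every trajectory and for all $T\ge1$,*

$$\Big|\frac1T\sum_{t\le T}\tilde\ell_t-\alpha\Big|\le\frac{|q_{T+1}-q_1|+U+\gamma d}{\gamma T}.\tag{4}$$

*If Assumption F also holds, then for all $t,T\ge1$,*

$$\underline q-2U-\gamma(d+1)\alpha\ \le\ q_t\ \le\ \bar q+2U+\gamma(d+1)(1-\alpha),\tag{5}$$

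$$\Big|\frac1T\sum_{t\le T}\tilde\ell_t-\alpha\Big|\le\frac{\bar q-\underline q+U+\gamma(d+1)}{\gamma T}.\tag{6}$$

*If each stratum of a predictable partition keeps its own recursion, these bounds hold within each stratum, with its step count in place of $T$.*

(b) Intervention ledger. *Under A3, the probability that some gate ever fires in a segment throughout which its null holds is at most $\alpha_{\rm S}$. The bound therefore holds at all stopping times simultaneously.*

The source displays its Theorem 3.1 for the undelayed recursion, $d=0$. In that case (4) is its first bound, and (5) lies inside its interval $[\underline q-\gamma-u_{\max}-2U,\ \bar q+\gamma+u_{\max}+2U]$. The numerator of (6) improves on its $\bar q-\underline q+2(\gamma+u_{\max})+5U$. Delay adds $d/T$ to each risk bound.

The proof is in Appendix A. For (a), we cut the trajectory at the last step where the balance rose. The threshold was at most $\bar q$ at that step, so (1) bounds the balance. The source first bounds excursions of the threshold and then converts back to the balance, paying for the drift at both stages. Part (b) is Ville's argument followed by a union bound.

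### 3.3 Special cases recovered

*One-sided quotas.* For $C\ge0$, identity (2) alone shows that $b\le C$ on all histories if and only if $O_{\rm full}$ is served whenever $b>C-(1-\alpha)$. The constraint with $C=0$ is the quota of Liu (2026).

*Small radii.* The range $C<1/2$ contains compliant policies. For $\alpha=1/3$, repeating the outputs full, empty, full gives balances $-1/3,\ 1/3,\ 0$. This policy satisfies $P(1/3)$, and Theorem A applies although the forcing zones overlap.

*ACI.* Take $q_t=1-\alpha_t$, where $\alpha_t$ is the ACI iterate, with $[\underline q,\bar q]=[0,1]$ and $U=d=0$. Inequality (7) in Appendix A gives $|b_T|\le(\max\{\alpha_1,1-\alpha_1\}+\gamma)/\gamma$, which is Proposition 4.1 of Gibbs & Candès (2021).

## 4 LIMITATIONS AND CONCLUSION

**Limitations.** (i) The characterization is elementary, and its earlier proof was not long. The gain is that three arguments become one and a side condition disappears. (ii) The two probabilistic steps are standard, and we claim no simplification of them. (iii) We do not address the source's results on randomized policies, coupled ledgers, decisions or meta-policies.

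**Conclusion.** The worst-case balance of a policy is determined by the balances at which it still allows a miss or a hit. Identities (2) and (3) make this exact, and the characterization follows by comparing each side with $C$.

## A THE TWO-LEDGER THEOREM: PROOFS

### A.1 Proof of Theorem B(a)

By A2, the quantity bounded in (4) and (6) is $|b_T|/T$, whichever interventions occurred. Equation (1) and $|b_T-b_{m(T)}|\le d$ give (4).

Under Assumption F, we claim that for all $T\ge0$,

$$\underline q-q_1-U-\gamma(d+1)\alpha\ \le\ \gamma b_T\ \le\ \bar q-q_1+U+\gamma(d+1)(1-\alpha).\tag{7}$$

The right side is positive, so for the upper bound we may assume $b_T>0$. Let $t\le T$ be the last step with $\tilde\ell_t>\alpha$. Then $b_T\le b_t$, and $q_t\le\bar q$ by Assumption F. Since $t-m(t-1)\le d+1$, equation (1) gives

$$\gamma b_T\le\gamma b_{m(t-1)}+\gamma(d+1)(1-\alpha)=q_t-q_1-V_{t-1}+\gamma(d+1)(1-\alpha).$$

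This is at most the right side of (7). For the lower bound, assume $b_T<0$ and use the last step with $\tilde\ell_t<\alpha$. At that step $q_t\ge\underline q$, and every increment of $b$ is at least $-\alpha$.

Substituting (7) into (1) gives (5). Since $q_1\in[\underline q,\bar q]$, inequality (7) also gives (6). For a stratum, apply the same pathwise argument to the subsequence of its steps. ∎

*Remark A.1 (The delay term is needed).* Take $u\equiv0$, $m(t)=\max\{0,t-d\}$, and $q_1$ just below $\bar q$. The first $d+1$ thresholds all equal $q_1$. Assumption F therefore allows proxy $1$ on those steps and proxy $\alpha$ afterwards. The threshold then reaches $q_1+\gamma(d+1)(1-\alpha)$, so no confinement interval can be independent of $d$.

### A.2 Proof of Theorem B(b)

Fix $k$. Let $\tau$ be the first $t\ge0$ at which $E^k_t\ge1/\alpha_k$ or $N^k_{t+1}$ fails. This is a stopping time because $N^k_{t+1}\in\mathcal F_t$. For $t\ge1$, the event $\{\tau\ge t\}\in\mathcal F_{t-1}$ is contained in $N^k_t$. Hence $E^k_{t\wedge\tau}$ is a nonnegative supermartingale, and Markov's inequality gives

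$$\mathbb P\big(\tau\le n,\ E^k_\tau\ge1/\alpha_k\big)\le\alpha_k\,\mathbb E[E^k_{n\wedge\tau}]\le\alpha_k .$$

If the null holds throughout segment $k$, no $N^k_t$ fails. If the gate also fires in that segment, then $\tau<\infty$ and $E^k_\tau\ge1/\alpha_k$. Letting $n\to\infty$ bounds the probability of this by $\alpha_k$, and summing over $k$ gives $\alpha_{\rm S}$. The event just bounded concerns the whole trajectory, so it contains the event of such a firing by any stopping time. ∎
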